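# A Short Proof of Safe Policy Improvement under Local Misspecification

Claude

*Autonomous unpublished manuscript*

## Abstract

We give a short, self-contained proof of the safe policy improvement theorem of Dong, Flet-Berliac, Nie and Brunskill for model-based offline reinforcement learning with misspecified models. The main idea is to absorb the penalties of their pessimistic objective into one auxiliary reward. The simulation lemma, applied once in each direction, then shows that the objective is both a valid and a tight lower bound. The constant on the dynamics error improves from $6$ to $1$. The constant on the behavior estimation error improves from $2$ to $3/2$, which is optimal. We also correct a sign in the definition of the value function error and show that the theorem fails without this correction.

## 1 Introduction

An offline reinforcement learning (RL) algorithm must choose a policy from logged data, often with a model class that does not contain the true dynamics. Dong et al. (2023) showed that it suffices for some model to be accurate on the state-action pairs that a good policy visits. Their algorithm maximizes a pessimistic score over pairs of a model and a policy. Their main result (Theorem 4) bounds the suboptimality of its output.

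Most of the work in their proof goes into showing that the score is not too pessimistic. They first bound the distance between the state-action distributions of two models by telescoping powers of transition kernels (their Lemma 9). They convert this distance into a tail bound for a density ratio (their Lemma 8). They then bound the three terms of the score by three separate arguments.

Our observation is that the three terms can be handled together. A pointwise inequality reduces them to the difference between the true and model values of a single auxiliary reward. This difference is controlled by the simulation lemma, which is already needed to justify the score. Both helper lemmas become unnecessary.

We prove the theorem for the same algorithm, under the same assumptions and with smaller constants (Theorem 4). No outside result is used beyond Markov's inequality. Two points in the original statement need care:

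1. **A sign.** The printed definition of the value function error adds two expectations, whereas the triangle inequality in the original proof requires their difference. We use the difference. With the sum, the theorem is false (Proposition 6).
2. **A normalization.** The original proofs use $\mathrm{TV}(p,q)=\|p-q\|_1$, and so do we. If TV is read as half the $\ell_1$ distance, our two constants become $2$ and $3$, and the printed constant on the behavior estimation error is false (Proposition 7).

## 2 Related Works

The closest work is Dong et al. (2023), which contains the only earlier proof of the theorem that we know. Their algorithm builds on the loss of Voloshin et al. (2021) and the pessimistic truncation of Liu et al. (2020). We keep their division of the argument into validity and tightness. We also keep their observation that if a pair is truncated under the model but well covered under the true dynamics, then the model at least doubles its probability. Table 1 compares the proofs.

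The simulation lemma goes back to Kearns and Singh (2002), and we use the telescoping form found in Yu et al. (2020). Uehara and Sun (2022) apply it under the true distribution of a comparator policy, and Jiang (2024) remarks that its two directions lead to different notions of coverage. Subtracting a penalty from the reward is the basis of MOPO (Yu et al. 2020), and expressing a visitation probability as the value of an indicator reward is a standard device. Our auxiliary reward appears only in the analysis. The concentration step is the usual exponential moment argument behind Bernstein's inequality (Boucheron et al. 2013).

| | Dong et al. (2023) | This paper |
|---|---|---|
| Perturbation lemma for state-action distributions | needed | not needed |
| Tail lemma for density ratios | needed | not needed |
| Tightness argument | three separate bounds | one auxiliary reward |
| Constant on the dynamics error | $6$ | $1$ |
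| Constant on the behavior estimation error | $2$ | $3/2$ (optimal) |

*Table 1: The two proofs and their constants. All other terms of the bounds agree.*

## 3 Problem Setup

Consider a Markov decision process with initial state $s_0$, discount $\gamma\in[0,1)$, known reward $r(s,a)\in[0,R_{\max}]$ and unknown dynamics $T^\star$. Let $V_{\max}=R_{\max}/(1-\gamma)$. For dynamics $T$ and a policy $\pi$, write $V^\pi_T$ for the value function, $\eta(T,\pi)=V^\pi_T(s_0)$, and
$$\rho^\pi_T(s,a)=(1-\gamma)\sum_{t\ge0}\gamma^t\Pr\nolimits^\pi_T(s_t=s,a_t=a).$$

We identify state-action distributions with their densities relative to a common dominating measure. We write $\langle p,f\rangle$ for the integral of $f$ against $p$, so that $(1-\gamma)\eta(T,\pi)=\langle\rho^\pi_T,r\rangle$. For a function $f$ on states, let $Tf(s,a)=\mathbb E_{s'\sim T(s,a)}f(s')$. Recall that $\mathrm{TV}(p,q)=\|p-q\|_1$. If $f$ takes values in an interval of length $L$, subtracting the midpoint of that interval gives
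$$|\langle p-q,f\rangle|\le \tfrac L2\,\mathrm{TV}(p,q).\tag{1}$$

The data are $n$ independent triples $(s,a,s')$ with $(s,a)\sim\mu$ and $s'\sim T^\star(s,a)$, and $\hat{\mathbb E}$ denotes their empirical average. The following are fixed independently of the data:

- an estimate $\hat\mu$ of the distribution $\mu$, and a threshold $\zeta>0$;
- finite classes $\Pi$ of policies and $\mathcal T$ of dynamics, where possibly $T^\star\notin\mathcal T$;
- a finite class $\mathcal G$ of functions from states to $[0,V_{\max}]$.

For $\delta\in(0,1)$, put
$$\iota=\log\frac{2|\mathcal G||\mathcal T||\Pi|}{\delta},\qquad x=\sqrt{\frac{\zeta\iota}{n}},\qquad y=\frac\zeta2\,\mathrm{TV}(\hat\mu,\mu).$$

**The algorithm.** When the pair $(T,\pi)$ is clear, we abbreviate
$$\rho=\rho^\pi_T,\qquad \rho^\star=\rho^\pi_{T^\star},\qquad \Delta=T-T^\star,\qquad B=\{\rho>\zeta\hat\mu\}.$$
The truncated ratio $w$ equals $\rho/\hat\mu$ outside $B$ (with $0/0=0$) and $0$ on $B$. Thus
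$$0\le w\le\zeta,\qquad \hat\mu w=\rho\,\mathbf 1_{B^c}.\tag{2}$$
The loss, penalty and score of the pair are
$$\ell_w(g,T)=\bigl|\hat{\mathbb E}[w(s,a)(Tg(s,a)-g(s'))]\bigr|,$$
$$\mathrm{pen}(T,\pi)=\max_{g\in\mathcal G}\ell_w(g,T)+V_{\max}\,\rho(B),\qquad \mathrm{lb}(T,\pi)=\eta(T,\pi)-\frac{\mathrm{pen}(T,\pi)}{1-\gamma}.$$
Algorithm 1 of Dong et al. selects a maximizer $(\hat T,\hat\pi)$ of $\mathrm{lb}$ over $\mathcal T\times\Pi$.

Dividing $r$ and $\mathcal G$ by $V_{\max}$ does not change this selection. Except in the statement of Theorem 4, we therefore take $V_{\max}=1$, so that $0\le r\le1-\gamma$.

## 4 Main Results

The only fact about Markov dynamics that we need is the simulation lemma. We state it for an arbitrary reward and an arbitrary order of the two models. Proofs not given in this section appear in full in the Appendix.

**Lemma 1 (Simulation lemma).** *Let $P,Q$ be dynamics, let $u$ be a bounded real-valued reward, and let $v$ be the value function of $\pi$ under $Q$ with reward $u$. Then*
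$$\langle\rho^\pi_P-\rho^\pi_Q,u\rangle=\gamma\,\langle\rho^\pi_P,(P-Q)v\rangle.$$

### 4.1 Pessimism under Misspecification

Taking $(P,Q)=(T,T^\star)$ and $u=r$ expresses the evaluation error of $T$ through $\Delta V^\pi_{T^\star}$. The next quantity is the cost of replacing this unknown value function by a member of $\mathcal G$.

**Definition 2.** The local value function error is
$$\epsilon_V(T,\pi)=\min_{g\in\mathcal G}\bigl|\langle\mu,\,w\,(T-T^\star)(g-V^\pi_{T^\star})\rangle\bigr|.$$

Dong et al. print $T+T^\star$ in place of $T-T^\star$. Another way to repair their definition is to take the absolute values of its two terms separately. The resulting quantity is at least $\epsilon_V$, so our results cover that reading too.

Let $\mathcal E$ be the event that
$$\Bigl|\,\ell_w(g,T)-|\langle\mu,w\Delta g\rangle|\,\Bigr|\le2x\qquad\text{for all }(g,T,\pi)\in\mathcal G\times\mathcal T\times\Pi.\tag{3}$$
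Appendix A.2 shows that $\Pr(\mathcal E)\ge1-\delta$ when $x\le1$ and $y\le1/3$. Outside this range the theorem will be trivial.

**Lemma 3 (Validity).** *On $\mathcal E$, every $(T,\pi)\in\mathcal T\times\Pi$ satisfies*
$$(1-\gamma)\bigl(\mathrm{lb}(T,\pi)-\eta(T^\star,\pi)\bigr)\le\epsilon_V(T,\pi)+2x+2y.$$

### 4.2 Safe Policy Improvement

The local dynamics error and the coverage error of a policy are
$$\epsilon_\rho(\pi)=\min_{T\in\mathcal T}\mathbb E_{(s,a)\sim\rho^\star}\bigl[\mathrm{TV}(T(s,a),T^\star(s,a))\bigr],$$
$$\epsilon_\mu(\pi)=\rho^\star(C),\qquad\text{where } C=\{\rho^\star>\zeta\hat\mu/2\}.$$

**Theorem 4.** *With probability at least $1-\delta$,*
$$\begin{aligned}\eta(T^\star,\hat\pi)\ge{}&\max_{\pi\in\Pi}\left\{\eta(T^\star,\pi)-\frac{V_{\max}\epsilon_\rho(\pi)}{(1-\gamma)^2}-\frac{V_{\max}\epsilon_\mu(\pi)}{1-\gamma}\right\}\\&-\frac{\epsilon_V(\hat T,\hat\pi)}{1-\gamma}-\frac{4V_{\max}}{1-\gamma}\sqrt{\frac{\zeta\iota}{n}}-\frac32\cdot\frac{\zeta V_{\max}\mathrm{TV}(\hat\mu,\mu)}{1-\gamma}.\end{aligned}$$

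The bound of Dong et al. follows by enlarging $\epsilon_\rho$ to $6\epsilon_\rho$ and $3/2$ to $2$. The main step is the next lemma, which applies Lemma 1 in the opposite direction.

**Lemma 5 (Tightness).** *On $\mathcal E$, for every $\pi\in\Pi$ there is a $T\in\mathcal T$ with*
$$(1-\gamma)\bigl(\eta(T^\star,\pi)-\mathrm{lb}(T,\pi)\bigr)\le\frac{\epsilon_\rho(\pi)}{1-\gamma}+\epsilon_\mu(\pi)+2x+y.$$

*Proof.* Let $T$ attain $\epsilon_\rho(\pi)$, and put $d(s,a)=\frac12\mathrm{TV}(T(s,a),T^\star(s,a))\in[0,1]$. By (1), $|\Delta g|\le d$ for all $g\in\mathcal G$. Hence (3) and (1) give
$$\ell_w(g,T)\le\langle\mu,wd\rangle+2x\le\langle\hat\mu,wd\rangle+2x+y.$$
By (2), it follows that $\mathrm{pen}(T,\pi)\le\langle\rho,h\rangle+2x+y$, where $h=d\,\mathbf 1_{B^c}+\mathbf 1_B$.

Pointwise, we have
$$\rho h\;\le\;\rho^\star h+(\rho-\rho^\star)_+\;\le\;\rho^\star(d+\mathbf 1_C)+2(\rho-\rho^\star)_+.\tag{4}$$
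The first inequality uses $0\le h\le1$. For the second, $h\le d+\mathbf 1_C$ outside $B\setminus C$, while on $B\setminus C$ we have $\rho>\zeta\hat\mu\ge2\rho^\star$ and so $\rho^\star h\le\rho-\rho^\star$.

Now introduce the auxiliary reward
$$u=r-2\cdot\mathbf 1_{\{\rho>\rho^\star\}},$$
for which $\langle\rho^\star-\rho,u\rangle=\langle\rho^\star-\rho,r\rangle+2\int(\rho-\rho^\star)_+$. Integrating (4) gives
$$\begin{aligned}(1-\gamma)\bigl(\eta(T^\star,\pi)-\mathrm{lb}(T,\pi)\bigr)&=\langle\rho^\star-\rho,r\rangle+\mathrm{pen}(T,\pi)\\&\le\langle\rho^\star-\rho,u\rangle+\langle\rho^\star,d\rangle+\epsilon_\mu(\pi)+2x+y.\end{aligned}$$
Since $-2\le u\le1-\gamma$, its value function takes values in an interval of length $(3-\gamma)/(1-\gamma)$. Lemma 1 with $(P,Q)=(T^\star,T)$, followed by (1), yields
$$\langle\rho^\star-\rho,u\rangle+\langle\rho^\star,d\rangle\le\left(\frac{\gamma(3-\gamma)}{1-\gamma}+1\right)\langle\rho^\star,d\rangle=\frac{2-(1-\gamma)^2}{1-\gamma}\cdot\frac{\epsilon_\rho(\pi)}2\le\frac{\epsilon_\rho(\pi)}{1-\gamma}.\qquad\square$$

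*Proof of Theorem 4.* The last two error terms sum to $(4x+3y)/(1-\gamma)$, and all policy values lie in $[0,1]$. So the claim is trivial if $x>1$ or $y>1/3$.

Otherwise $\Pr(\mathcal E)\ge1-\delta$. On $\mathcal E$, take any $\pi\in\Pi$ and the model $T$ from Lemma 5. Add that lemma's inequality to Lemma 3 for $(\hat T,\hat\pi)$, and use $\mathrm{lb}(\hat T,\hat\pi)\ge\mathrm{lb}(T,\pi)$:
$$(1-\gamma)\bigl(\eta(T^\star,\pi)-\eta(T^\star,\hat\pi)\bigr)\le\frac{\epsilon_\rho(\pi)}{1-\gamma}+\epsilon_\mu(\pi)+\epsilon_V(\hat T,\hat\pi)+4x+3y.\qquad\square$$

### 4.3 Illustrative Examples

Two small examples justify our reading of the original statement. Neither is used in the proof of Theorem 4. In the first, a constant test function detects no model error, yet it makes the printed value function error vanish.

**Proposition 6.** *If $T-T^\star$ is replaced by $T+T^\star$ in Definition 2, then Theorem 4 is false for every choice of its numerical constants.*

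In the second, the error in $\hat\mu$ hides the model error of a bad policy and inflates that of a good one.

**Proposition 7.** *Theorem 4 is false if $3/2$ is replaced by any $c\in[0,3/2)$. This holds for every choice of the other numerical constants and for either sign in Definition 2.*

Reading TV as half the $\ell_1$ distance in the original statement would correspond to $c=1$.

## 5 Conclusion

The safe policy improvement theorem of Dong et al. follows from two uses of the simulation lemma, one pointwise inequality and a standard concentration bound. The true reward shows that the score is valid, and an auxiliary reward shows that it is tight. The data enter only through (3), so any other uniform deviation bound can be substituted without changing the rest of the argument.

## Appendix A: Deferred Proofs

### A.1 Proof of Lemma 1

Run $\pi$ under $P$. The Bellman equation for $v$ gives $\mathbb E\,v(s_t)=\mathbb E\,(u+\gamma Qv)(s_t,a_t)$, while $\mathbb E\,v(s_{t+1})=\mathbb E\,Pv(s_t,a_t)$. Telescoping gives
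$$\langle\rho^\pi_Q,u\rangle=(1-\gamma)v(s_0)=(1-\gamma)\sum_{t\ge0}\gamma^t\,\mathbb E[v(s_t)-\gamma v(s_{t+1})]=\langle\rho^\pi_P,\,u-\gamma(P-Q)v\rangle.\qquad\square$$

### A.2 The High Probability Event

Assume $x\le1$ and $y\le1/3$. Fix $(g,T,\pi)$ and let $X=w(s,a)(Tg(s,a)-g(s'))$. Then $\ell_w(g,T)=|\hat{\mathbb E}X|$, $\mathbb EX=\langle\mu,w\Delta g\rangle$ and $|X|\le w\le\zeta$. By (1) and (2),
$$\mathbb EX^2\le\zeta\langle\mu,w\rangle\le\zeta(1+y)\le\tfrac43\zeta.$$
(The original variance bound omits the factor $1+y$, which arises because $w$ is a ratio with respect to $\hat\mu$ rather than $\mu$.)

Put $\lambda=x/\zeta$, so that $|\lambda X|\le1$. For $|t|\le1$ we have $e^t\le1+t+\frac34t^2$, because $\sum_{k\ge2}1/k!<\frac34$. Therefore $\mathbb Ee^{\pm\lambda X}\le\exp(\pm\lambda\mathbb EX+\lambda^2\zeta)$. By independence and Markov's inequality, for each sign,
$$\Pr\bigl(\pm(\hat{\mathbb E}X-\mathbb EX)>2x\bigr)\le e^{n(\lambda^2\zeta-2\lambda x)}=e^{-nx^2/\zeta}=e^{-\iota}.$$
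A union bound over both signs and all triples gives $\Pr(\mathcal E)\ge1-\delta$. $\square$

### A.3 Proof of Lemma 3

Write $V=V^\pi_{T^\star}$, so that $|\Delta V|\le1$, and let $g$ attain $\epsilon_V(T,\pi)$. Then
$$\begin{aligned}(1-\gamma)\bigl(\eta(T,\pi)-\eta(T^\star,\pi)\bigr)&=\gamma\langle\rho,\Delta V\rangle&&\text{by Lemma 1}\\&\le\rho(B)+|\langle\hat\mu,w\Delta V\rangle|&&\text{by (2)}\\&\le\rho(B)+|\langle\mu,w\Delta V\rangle|+2y&&\text{by (1)}\\&\le\rho(B)+|\langle\mu,w\Delta g\rangle|+\epsilon_V(T,\pi)+2y&&\text{by Definition 2}\\&\le\mathrm{pen}(T,\pi)+\epsilon_V(T,\pi)+2x+2y&&\text{by (3)}.\end{aligned}$$
Subtracting $\mathrm{pen}(T,\pi)$ from both sides proves the lemma. $\square$

## Appendix B: Details of the Examples

Both examples have absorbing states $s_g,s_b$ and reward $r=(1-\gamma)\mathbf 1_{\{s=s_g\}}$, so these states have values $1$ and $0$. There are two actions $a_1,a_2$ at $s_0$ and a single action elsewhere. We take $\Pi=\{\pi_1,\pi_2\}$, where $\pi_i$ plays $a_i$, together with $\mathcal T=\{T\}$ and $\zeta=10$.

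### B.1 Proof of Proposition 6

Let $\gamma=1/2$. Under both $T$ and $T^\star$, action $a_1$ leads to $s_g$ or $s_b$ with equal probability. Action $a_2$ leads to $s_g$ under $T$ and to $s_b$ under $T^\star$. Let $\mu=\hat\mu$ be uniform on the four state-action pairs, and let $\mathcal G$ contain only the constant $3/4$.

The sets $B$ and $C$ are empty and all losses vanish. The scores of $\pi_1,\pi_2$ are therefore $1/4$ and $1/2$, so $\hat\pi=\pi_2$ for every dataset. The true values are $1/4$ and $0$.

We have $\epsilon_\rho(\pi_1)=\epsilon_\mu(\pi_1)=y=0$. The distribution $\rho^{\pi_2}_T$ puts mass $1/2$ on each of $(s_0,a_2)$ and $s_g$. With the plus sign, the value function error of $(T,\pi_2)$ is thus
$$\bigl|2\cdot\tfrac34-\tfrac12(1+0)-\tfrac12(1+1)\bigr|=0.$$
The theorem would give $1/4\le O(n^{-1/2})$, which fails for large $n$. $\square$

### B.2 Proof of Proposition 7

Choose $\gamma\in(0,1)$ and $\kappa$ with $2c<\kappa<1+2\gamma$, and let $\theta\in(0,1/4)$. Add two states $z,z'$. Under both $T$ and $T^\star$:

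- $a_1$ leads to $z$ with probability $\theta$, to $s_g$ with probability $\kappa/4$, and otherwise to $s_b$;
- $a_2$ leads to $z$ with probability $\theta$, to $z'$ with probability $1/2$, and otherwise to $s_b$.

The true dynamics send $z$ to $s_g$ and $z'$ to $s_b$, and the model swaps these destinations.

Put $m=\theta\gamma(1-\gamma)$ and $b=\gamma(1-\gamma)/4$. Under either dynamics, both policies give $z$ mass $m$, while $z'$ has mass $0$ under $\pi_1$ and $2b$ under $\pi_2$. Set
$$\hat\mu(z)=\frac m\zeta,\qquad\hat\mu(z')=\frac{2b}\zeta,\qquad\mu(z)=\frac{m+b}\zeta,\qquad\mu(z')=\frac b\zeta.$$
Both distributions divide their remaining mass equally among the other four pairs, each of which receives more than $1/5$. Then $B$ is empty for both policies, and
$$y=b,\qquad\epsilon_\mu(\pi_1)=m,\qquad\epsilon_\rho(\pi_1)=2m.$$

Let $\mathcal G=\{g\}$ with $g=V^{\pi_2}_{T^\star}$, so that $\epsilon_V(T,\pi_2)=0$ for either sign. The function $\Delta g$ equals $-1$ at $z$, $1$ at $z'$ and $0$ elsewhere. As $n\to\infty$, the losses of $\pi_1$ and $\pi_2$ converge in probability to $m+b$ and $m$. Consequently,
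$$(1-\gamma)\,\mathrm{lb}(T,\pi_1)\to(\kappa-1)b-m,\qquad(1-\gamma)\,\mathrm{lb}(T,\pi_2)\to2\gamma b-m.$$
Since $\kappa-1<2\gamma$, the algorithm selects $\pi_2$ with probability tending to one.

The true gap satisfies $(1-\gamma)(\eta(T^\star,\pi_1)-\eta(T^\star,\pi_2))=\kappa b$. The modified theorem would bound this by $2cb+O(\theta)+O(n^{-1/2})$. Since $\kappa>2c$, that bound fails for small $\theta$ and large $n$. $\square$
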